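# Membership Privacy in the Fixed-Background Model: A Short Proof of the MicroRNA Power Relation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Backes, Berrang, Humbert and Manoharan derived the relation $z_\alpha+z_{1-\beta}\approx\sqrt{2m/n^2}$ between the false-positive rate $\alpha$ and the power $\beta$ of a likelihood-ratio attack on $m$ microRNA means released for a pool of $n$ people. Their derivation assumes independent Gaussian expressions with the same variances in the pool and the population. It also assumes, under both hypotheses, that the pool mean is formed from the victim and $n-1$ profiles averaging exactly to the population mean.

We give a short proof under the same assumptions. The test statistic depends on a single distance, and membership rescales that distance by $n/(n-1)$. One Taylor expansion then yields the relation, with no moment computation and no central limit theorem. For fixed $\alpha$, the relative error tends to zero as $m$ and $n$ grow, at any relative speed. We also show that the assumption on the pool mean cannot be dropped: for independently sampled Gaussian pools, the relation is false.

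**Keywords:** Membership inference; Likelihood-ratio test; Chi distribution

## 1. INTRODUCTION

Published averages can reveal who took part in a biomedical study. Homer et al. [6] demonstrated this for genomic data, and Sankararaman et al. [12] quantified the risk with the likelihood-ratio (LR) test. Backes et al. [2] carried the analysis over to microRNA (miRNA) expressions. Their main theoretical result [2, Theorem 2] is the relation

$$z_\alpha+z_{1-\beta}\approx\sqrt{\frac{2m}{n^2}},\tag{1}$$

where $z_p$ is the upper $p$-quantile of the standard normal distribution.

The original proof works one miRNA at a time. It obtains two means by integration and two variances from fourth moments, replaces both distributions of the statistic by normal ones, and solves the resulting equation approximately. The error is not estimated.

**Contributions.** We prove (1) in the Gaussian model used in that proof, which we call the *fixed-background model*. The main observation is that, in this model, the victim's profile, the pool mean and the population mean lie on a line. The left side of (1) is therefore *exactly* an increment of a single function. The increment is taken over an interval of length about $\sqrt m/n$, and the function has slope about $\sqrt2$.

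This removes all four moment computations and the equation that combines them. It also gives (1) a precise meaning: for fixed $\alpha$, the ratio of its two sides tends to one whenever $m,n\to\infty$.

The model appears in the proof in [2] but not in the statement of the theorem, and it is essential. For an independently sampled Gaussian pool with $m$ proportional to $n$, the right side of (1) must be replaced by $\sqrt{m/n}$, as in [1, 10, 12]. We include a short verification, which the main proof does not use.

**Organization.** Section 2 sets out the notation and the model. Section 3 proves the relation, and Section 4 treats sampled pools. Section 5 discusses earlier work, and Section 6 concludes.

## 2. PRELIMINARIES

This section collects three textbook facts and then specifies the testing problem.

### 2.1 Statistical Background

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, so that $z_p=\Phi^{-1}(1-p)$. We use the following facts.

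- The Euclidean length of a standard normal vector in $\mathbb R^m$ has the *chi distribution* $\chi_m$. Its density $f(s)$ is proportional to $s^{m-1}e^{-s^2/2}$ for $s>0$ and is zero otherwise. We denote its distribution function by $F$.
- As $p\to0$, we have $z_p=(1+o(1))\sqrt{2\log(1/p)}$.
- Given densities $p_0$ and $p_1$, a test that rejects $p_0$ exactly when $p_1/p_0$ exceeds a constant is most powerful among tests with at most its false-positive rate. This is the Neyman–Pearson lemma [11].

### 2.2 Threat Model

The adversary knows the victim's profile $x\in\mathbb R^m$, the population mean $\mu$, the positive variances $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$, and the mean $\hat\mu$ of a pool of size $n\ge2$. The null hypothesis $H_0$ stands for non-membership and the alternative $H_1$ for membership. As in the proof in [2], the pool's standard deviations are $\hat\sigma_j=\sigma_j$.

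**Definition 1 (Fixed-background model).** *Under both hypotheses,*

$$\hat\mu=\frac{(n-1)\mu+x}{n}.\tag{2}$$

*Under $H_0$, we have $x-\mu\sim N(0,\Sigma)$. Under $H_1$, we have $x-\hat\mu\sim N(0,\Sigma)$.*

These are the assumptions of [2]. There, identity (2) is used under $H_0$ to pass from equation (12) to (13), and under $H_1$, solved for $\mu$, to obtain equation (16). We regard $\mu$ as fixed throughout. Holding $\hat\mu$ fixed under $H_1$ instead gives the same joint law of $x-\mu$ and $x-\hat\mu$, and the attack uses only these two vectors.

## 3. MEMBERSHIP INFERENCE ATTACK

We first recall the test, and then state and prove the relation.

### 3.1 Likelihood-Ratio Test

Write $\|y\|^2=\sum_j y_j^2/\sigma_j^2$. The attack of [2] declares the victim a member when

$$LLR=\tfrac12\left(\|x-\mu\|^2-\|x-\hat\mu\|^2\right)\tag{3}$$

exceeds a threshold. The probability of this event is the false-positive rate $\alpha$ under $H_0$ and the power $\beta$ under $H_1$.

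### 3.2 Analytical Results

**Theorem 1.** *In the fixed-background model, the LR test is most powerful at its false-positive rate. Let $m\to\infty$, with $\alpha$ fixed or confined to a compact subset of $(0,1)$. Then, uniformly in $n\ge2$, $\mu$ and $\Sigma$,*

$$(1-o(1))\frac{\sqrt{2m}}{n}\;\le\; z_\alpha+z_{1-\beta}\;\le\;(1+o(1))\frac{\sqrt{2m}}{n-1}.\tag{4}$$

*In particular, if also $n\to\infty$, then $z_\alpha+z_{1-\beta}=(1+o(1))\sqrt{2m/n^2}$.*

**Proof.** *An exact identity.* Put $\rho=1-1/n$ and $R=\|x-\mu\|$. By (2), $x-\hat\mu=\rho(x-\mu)$, so

$$LLR=\tfrac12(1-\rho^2)R^2 .$$

The observation is determined by $x$, whose law is $N(\mu,\Sigma)$ under $H_0$ and $N(\mu,\Sigma/\rho^2)$ under $H_1$. The density ratio is $\rho^m e^{LLR}$, so the test is most powerful.

The test has the form $R>r$. Since $R\sim\chi_m$ under $H_0$ and $\rho R\sim\chi_m$ under $H_1$, we have $1-\alpha=F(r)$ and $1-\beta=F(\rho r)$. With $T=\Phi^{-1}\circ F$, this reads

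$$z_\alpha=T(r),\qquad z_\alpha+z_{1-\beta}=T(r)-T(r-r/n).\tag{5}$$

*The slope of $T$.* The density $f$ has its mode at $c=\sqrt{m-1}$, and $(\log f)''(s)=-1-c^2/s^2$. By Taylor's theorem, for each $t>-c$ there is a $\xi$ between $c$ and $c+t$ such that

$$f(c+t)=f(c)\exp\left(-\frac{1+c^2/\xi^2}{2}\,t^2\right).\tag{6}$$

The exponential is at most $e^{-t^2/2}$, and it tends to $e^{-t^2}$ uniformly for bounded $t$. Since $f$ integrates to one, dominated convergence gives $f(c)\to1/\sqrt\pi$ and $F(c+t)\to\Phi(\sqrt2\,t)$ uniformly in $t$. Hence, uniformly for bounded $t$,

$$T(c+t)\to\sqrt2\,t,\qquad T'(c+t)=\frac{f(c+t)}{\varphi(T(c+t))}\to\sqrt2 .\tag{7}$$

As $T$ is increasing and $T(r)=z_\alpha$ is bounded, the first limit gives $r=c+O(1)$. If $\sqrt m/n$ is bounded, the whole interval $[r-r/n,\,r]$ lies within $O(1)$ of $c$. The mean value theorem then turns (5) into

$$z_\alpha+z_{1-\beta}=(\sqrt2+o(1))\,\frac rn=(1+o(1))\frac{\sqrt{2m}}{n}.$$

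*Power tending to one.* By passing to subsequences, it only remains to treat $\sqrt m/n\to\infty$. Put $d=c-\rho r=(1+o(1))\sqrt m/n$, so that $1-\beta=F(c-d)$. To the left of $c$, the density increases and (6) has $\xi\le c$. Thus, for large $m$,

$$f(c-d-1)\;\le\;1-\beta\;\le\; f(c)\int_d^\infty e^{-t^2}\,dt\;\le\; e^{-d^2}.$$

At $t=-d-1$, formula (6) has $\xi\ge\rho r-1=(1+o(1))\rho c$, so the leftmost term is at least $e^{-(1+o(1))d^2/\rho^2}$. The quantile estimate of Section 2.1 now places $z_{1-\beta}$ between $(1-o(1))\sqrt2\,d$ and $(1+o(1))\sqrt2\,d/\rho$. Since $z_\alpha=o(d)$ and $\rho n=n-1$, this is (4). □

Identity (5) holds for all $m$, $n$ and $\alpha$. It shows that the entire ROC curve is independent of $\mu$ and $\Sigma$. At the level of precision of [2], one could stop there and insert Fisher's classical approximation $T(s)\approx\sqrt2\,s-\sqrt{2m-1}$ [5], which gives (1) at once. The rest of our proof justifies this step with a vanishing relative error, even when the two sides of (1) tend to zero or to infinity. The difference between $n$ and $n-1$ in (4) is the one neglected in the last line of the original proof.

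The statement in [2] writes $\hat\sigma_j\approx\sigma_j$, whereas its proof and ours use equality. It would not suffice to assume only $\hat\sigma_j/\sigma_j\to1$. Indeed, if $x_j-\hat\mu_j$ had standard deviation $\hat\sigma_j=(1-1/n)\sigma_j$ under $H_1$, the two hypotheses would coincide.

## 4. INDEPENDENTLY SAMPLED POOLS

We now examine the scope of the relation. Assumption (2) suppresses the randomness of the other participants, and it lets the victim influence the pool mean even under $H_0$. Ordinary sampling has neither feature, and it leads to the following Gaussian version of a known relation [1, 10, 12].

**Theorem 2.** *Let $\hat\mu$ be the mean of $n$ independent $N(\mu,\Sigma)$ profiles. Let $x$ be a further independent such profile under $H_0$, and the first profile of the pool under $H_1$. Fix $\alpha\in(0,1)$, and let $m,n\to\infty$ with $m/n\to\lambda\in(0,\infty)$. Then the test based on (3) satisfies $z_\alpha+z_{1-\beta}\to\sqrt\lambda$.*

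**Proof.** Standardize so that $\mu=0$ and $\Sigma=I$, and put $D=\|\hat\mu\|$ and $\rho=1-1/n$. Then $LLR=\langle x,\hat\mu\rangle-D^2/2$. Since $nD^2$ is a sum of $m$ independent squared standard normals, $D^2\to\lambda$ in probability.

Given $\hat\mu$, the profile $x$ is $N(0,I)$ under $H_0$. Under $H_1$ it is $N(\hat\mu,\rho I)$, because $x-\hat\mu$ has covariance $\rho I$ and is jointly Gaussian and uncorrelated with $\hat\mu$. The conditional laws of $LLR$ are therefore $N(-D^2/2,D^2)$ and $N(D^2/2,\rho D^2)$. Its unconditional laws converge to $N(-\lambda/2,\lambda)$ and $N(\lambda/2,\lambda)$. So the threshold tends to $-\lambda/2+z_\alpha\sqrt\lambda$, and $\beta\to\Phi(\sqrt\lambda-z_\alpha)$. □

In this regime $\sqrt{2m/n^2}\to0$, so (1) would predict that the attack does no better than guessing. The actual limiting power is close to one when $\lambda$ is large. Relation (1) should therefore not be used as a privacy guarantee for sampled pools.

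## 5. RELATED WORK

We review the earlier analyses of the attack and then the origins of our tools.

Sankararaman et al. [12] obtain the $\sqrt{m/n}$ relation for genomic data, and Murakonda et al. [10] extend it to Bayesian networks. Both approximate the statistic by a normal variable with matching moments. Backes et al. [2] follow the same plan. The model of Definition 1, the statistic (3) and the relation (1) are theirs, and theirs is the only earlier derivation of (1) that we know. Azize and Basu [1] treat a fixed victim through an Edgeworth expansion, and Michel et al. [9] compute the exact likelihood ratio for a fixed victim and Gaussian sample means. Dwork et al. [4] use a dimension of order $n^2$ for a different task, namely tracing from distorted means.

The closest analysis in technique is that of Leemann et al. [7]. They express the trade-off curve for sampled means through rescaled noncentral chi-squared distributions and then approximate it by a Gaussian curve. Their testing problem differs from Definition 1, and for a typical victim and noiseless means it gives the $\sqrt{m/n}$ scaling. Membership also appears as a change of scale in the analyses of prediction errors by Yeom et al. [13] and Dorseuil et al. [3].

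Our analytic tools are classical. Once the problem is recognized as a test of scale, (5) is the usual power formula for testing a normal variance [8]. The normal approximation to the chi distribution is Fisher's [5], and its derivation from (6) is Laplace's method. Our contribution is the reduction of the theorem of [2] to these elements, together with the bounds (4).

## 6. CONCLUSION AND FUTURE WORK

In the fixed-background model, the LR attack distinguishes a chi variable from the same variable multiplied by $n/(n-1)$. This explains each factor in (1): $\sqrt m$ is the typical distance of the victim from the population mean, $1/n$ is the relative change of scale, and $\sqrt2$ is the reciprocal of the limiting standard deviation of that distance. The relation depends on this model and fails for independently sampled pools.

Both theorems assume independent Gaussian expressions. A comparably simple analysis of correlated miRNAs in disease-specific pools would bring the theory closer to the experiments of [2].
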